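\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Sharpness of the Observable Wasserstein Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the Wasserstein distance is captured by the observable Wasserstein hierarchy, whose observables are minima of weighted distances to anchor points. On every Polish metric space, if one of two measures has at most $N$ points in its support, then $N$ anchors recover their Wasserstein 1-distance up to a factor $O(\log N)$. The bound depends on neither the dimension nor the aspect ratio of the data, and it is attained in the Euclidean plane. For general measures on spaces of diameter one, we find the optimal order of stability of the hierarchy for every $1\le p<\infty$. This gives a sharp, dimension-free, quantitative Cram\'er--Wold theorem for metric spaces, with a transition at $p=2$. We also show that the weights are indispensable. Without them, the worst-case loss at scale $t$ grows from $\log(1/t)$ to $2^{(1+o(1))\sqrt{2\log_2(1/t)}}$.
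\end{abstract}

\section{Introduction}

The goal of this paper is to find out how well optimal transport on a metric space can be reconstructed from distances to anchor points. Lopes dos Santos, Mauri, Mio and Needham \cite{ow} proposed to compare probability measures on a Polish space $(X,d)$ through their pushforwards under the functions
\begin{equation}\label{E:wedge}
u(x)=\min_{0\le i\le n}\alpha_i\,d(x,a_i),\qquad a_i\in X,\quad \alpha_i\in[0,1].
\end{equation}
We call such a function a {\em wedge}, with {\em anchors} $a_i$ and {\em weights} $\alpha_i$. Let $\Lambda_n(X)$ be the set of functions \eqref{E:wedge} and $\Lambda_\infty(X)$ the union of these sets. The {\em observable Wasserstein hierarchy} is the increasing sequence
\[
\theta_{p,n}(\mu,\nu)\coloneqq\sup_{u\in\Lambda_n(X)}w_p(u_\sharp\mu,u_\sharp\nu),\qquad 0\le n\le\infty,
\]
of lower bounds for the Wasserstein distance $w_p(\mu,\nu)$. It is proven in \cite{ow} that $\theta_{p,\infty}$ separates measures, and that $\theta_{p,n}$ does so under a dimension hypothesis. The accuracy of these lower bounds is examined there only numerically. For $p=1$, the supremum over {\em all} 1-Lipschitz functions equals $w_1$ by Kantorovich--Rubinstein duality. Wedges, however, vanish at their anchors and form a much smaller class, so it is not evident that $\theta_{1,n}$ comes anywhere near $w_1$ as $n$ grows.

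The corresponding problem for linear projections of $\real^d$ is the quantitative Cram\'er--Wold problem, and its answer deteriorates with the dimension. H\"older comparisons between sliced and ordinary Wasserstein distances go back to Bonnotte \cite{bonnotte}; see also \cite{carlier}. For the max-sliced 1-distance on a ball, Bobkov and G\"otze \cite{bobkov} obtained the exponent $2/(d+2)$, and Niles-Weed and Shkrob \cite{nws} showed that it cannot be improved. Zighem \cite{zighem} found the sharp exponents for all $p$. In general metric spaces, Davies \cite{davies} showed that distinct measures can agree on all balls, so that $\theta_{p,0}$ may vanish. The closest positive result we know of is Bourgain's theorem \cite{bourgain}, by which distances to random subsets of an $N$-point space reproduce the distance between two {\em points} up to a factor $O(\log N)$.

Our first result is a logarithmic bound for the distance between two {\em measures}. Let
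\[
q_n(\mu)\coloneqq\inf_{1\le |S|\le n+1}\int_X d(x,S)\,d\mu(x)
\]
be the error of the best approximation of $\mu$ by $n+1$ points. Theorem \ref{T:recovery} states that, with an absolute constant $C$,
\begin{equation}\label{E:main}
w_1(\mu,\nu)\le C\log(n+1)\,\big(\theta_{1,n}(\mu,\nu)+q_n(\mu)\big)
\end{equation}
on every Polish space and at every level $n\ge1$. In particular, if $\mu$ is a cloud of $N$ points, then $\theta_{1,N-1}(\mu,\nu)$ is within a factor $O(\log N)$ of $w_1(\mu,\nu)$ for every $\nu$. Theorem \ref{T:plane} shows that this factor is really lost in $\real^2$, even with unlimited anchors placed anywhere. Thus, already in the plane, the limit of the hierarchy is not bi-Lipschitz equivalent to $w_1$.

Our second result concerns measures with no restriction on their supports. Define
\begin{equation}\label{E:modulus}
\omega_p(t)\coloneqq\sup\{w_p(\mu,\nu)\colon \theta_{p,\infty}(\mu,\nu)\le t\},
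\end{equation}
where the supremum runs over all Polish spaces of diameter at most one and all pairs of probability measures on them. Theorem \ref{T:modulus} states that, as $t\to0$,
\begin{equation}\label{E:table}
\omega_p(t)\asymp
\begin{cases}
t\log(1/t), & p=1,\\
t^{1/p}, & 1<p<2,\\
t^{1/2}\,(\log(1/t))^{-1/4}, & p=2,\\
t^{1/2}, & 2<p<\infty,
\end{cases}
\end{equation}
with implied constants that depend only on $p$.

In \cite{ow}, the weights serve to describe unions of balls of different radii, and the experiments set them equal to one. Our third result, Theorem \ref{T:weights}, shows that they have a quantitative effect. If all weights are one, the first line of \eqref{E:table} becomes $t\,2^{(1+o(1))\sqrt{2\log_2(1/t)}}$, and the loss on $N$ points can exceed every power of $\log N$.

The upper bounds come from approximating a Kantorovich potential by the lower envelope of a family of labeled balls. The difference between two such envelopes is exactly an average of differences of indicator functions of sublevel sets of wedges. For \eqref{E:main}, we combine this identity with Whitney-type covers (cf.\,\cite{leenaor}) and a nearest-neighbor halving step, as in Bor\r{u}vka's spanning tree algorithm. The general idea of treating different scales at different places with a single function is familiar from metric embedding theory \cite{bourgain,klmn}.

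\textbf{Organization} Section \ref{S:covers} defines labeled covers and proves the identity just described. Section \ref{S:recovery} proves \eqref{E:main} and its sharpness. Section \ref{S:modulus} establishes \eqref{E:table}, and Section \ref{S:weights} treats unweighted wedges. Section \ref{S:discussion} closes with a summary and open questions.

\section{Labeled Covers}\label{S:covers}

Throughout, $(X,d)$ is a Polish metric space, $\mu$ and $\nu$ are Borel probability measures with finite first moments, and $\sigma\coloneqq\mu-\nu$. We write $d_A(x)=d(x,A)$. Balls are closed unless stated otherwise. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The standard formulas for $w_1$ on the line \cite{dudley,villani} give, for a wedge $u$,
\begin{equation}\label{E:line}
w_1(u_\sharp\mu,u_\sharp\nu)=\int_0^\infty|\sigma(u\le s)|\,ds=\sup_g\int_X g\circ u\,d\sigma,
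\end{equation}
where $g\colon\real\to\real$ ranges over the 1-Lipschitz functions.

In this section, $\mu$ and $\nu$ are supported in a finite set $S$, and all balls are subsets of $S$. Let $\theta_S$ be the supremum of \eqref{E:line} over the wedges anchored in $S$. If an anchor is repeated, only its least weight matters, so $\theta_S\le\theta_{1,|S|-1}(\mu,\nu)$. It is convenient to allow the empty wedge $u\equiv+\infty$, for which the middle term of \eqref{E:line} is zero.

\begin{definition}
A {\em labeled cover} of $S$ is a pair $\cC=(\rho,v)$ that assigns to each $a\in S$ a radius $\rho(a)\ge0$ and a label $v(a)\in\real$. For $0<s\le1$, its {\em envelope} is
\[
E^{\cC}_s(x)\coloneqq\min\{v(a)\colon a\in S,\ d(x,a)\le s\rho(a)\},\qquad x\in S.
\]
Given a probability measure $\gamma$ on $(0,1]$ with density at most $2$, its {\em mean envelope} is $F^{\cC}\coloneqq\int E_s^{\cC}\,d\gamma(s)$.
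\end{definition}

The minimum is over a non-empty set, since $a=x$ is always admissible.

\begin{lemma}\label{L:local}
Let $T\subseteq V\subseteq S$ and $r,W>0$. Let $\cC=(\rho,v)$ and $\cC'=(\rho',v')$ be labeled covers that agree outside $T$, and let $\hat B(a)$ be the ball with center $a$ and radius $\max\{\rho(a),\rho'(a)\}$. Suppose that:
\begin{enumerate}[label=\rm(\roman*)]
\item if $a\in T$ and $\hat B(a)\cap\hat B(b)\ne\emptyset$, then $b\in V$;
\item $\rho,\rho'\ge r$ on $V$;
\item if $a,b\in V$ and $\hat B(a)\cap\hat B(b)\ne\emptyset$, then any two of $v(a),v'(a),v(b),v'(b)$ differ by at most $W$.
\end{enumerate}
Then there are wedges $u_t,u'_t$, piecewise constant in $t\in[0,1]$, each a minimum of functions $r\,d(\cdot,a)/\rho(a)$ and $r\,d(\cdot,a)/\rho'(a)$ with $a\in V$, such that
\begin{equation}\label{E:identity}
E_s^{\cC'}-E_s^{\cC}=4W\int_0^1\big(\one[u_t\le rs]-\one[u'_t\le rs]\big)\,dt
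\end{equation}
on $S$, for all $0<s\le1$. Consequently, $\big|\int(F^{\cC'}-F^{\cC})\,d\sigma\big|\le16\,(W/r)\,\theta_S$.
\end{lemma}

\begin{proof}
We work with triples $(a,\lambda,\ell)$ consisting of a center, a radius and a label. The {\em roof} consists of the triples $(a,\rho(a),v(a)+W)$ and $(a,\rho'(a),v'(a)+W)$, $a\in V$. Let $\mathcal B$ consist of the roof and the triples $(a,\rho(a),v(a))$, $a\in V$. Let $\mathcal B'$ consist of the roof and the triples $(a,\rho'(a),v'(a))$, $a\in V$. Define
\[
u_t\coloneqq\min\big\{r\,d(\cdot,a)/\lambda\colon (a,\lambda,\ell)\in\mathcal B,\ \ 4Wt\in[\ell,\ell+2W]+4W\mathbb Z\big\},
\]
and define $u_t'$ in the same way from $\mathcal B'$. By (ii), all weights are at most one.

Fix $x$ and $s$, and say that a triple is {\em active} if $d(x,a)\le s\lambda$. If $x$ lies in no ball $\hat B(a)$ with $a\in T$, then $\mathcal B$ and $\mathcal B'$ have the same active triples, and both sides of \eqref{E:identity} vanish at $x$.

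Otherwise, (i) shows that every $b$ with $x\in\hat B(b)$ belongs to $V$; this includes $b=x$. By (iii), the active labels of $\mathcal B$ lie in an interval of length $2W$, and every active roof label is at least as large as every active label outside the roof. The smallest active label is therefore $E_s^{\cC}(x)$, and the largest is a number $M$ that depends only on the roof. The intervals $[\ell,\ell+2W]$ of the active triples have union $[E_s^{\cC}(x),M+2W]$, whose length is at most $4W$. Hence,
\[
4W\int_0^1\one[u_t(x)\le rs]\,dt=M+2W-E_s^{\cC}(x).
\]
The same formula holds for $u'_t$ and $\cC'$, with the same $M$. Subtracting gives \eqref{E:identity}. The last assertion follows because $\int|\sigma(u\le rs)|\,d\gamma(s)\le2\theta_S/r$ for each wedge $u$ anchored in $S$.
\end{proof}

\section{Recovery from Finitely Many Anchors}\label{S:recovery}

\subsection{The Logarithmic Bound}

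\begin{theorem}[Recovery]\label{T:recovery}
Let $(X,d)$ be a Polish metric space.
\begin{enumerate}[label=\rm(\roman*)]
\item If $\mu$ and $\nu$ are supported in a finite set $S$, then $w_1(\mu,\nu)\le2^{21}\,(\log_2|S|)\,\theta_S$.
\item For all $\mu,\nu$ with finite first moments and all $n\ge1$,
\[
w_1(\mu,\nu)\le C\log(n+1)\,\big(\theta_{1,n}(\mu,\nu)+q_n(\mu)\big).
\]
\end{enumerate}
\end{theorem}

The proof rests on Proposition \ref{P:whitney} and Lemma \ref{L:halving} below. Fix a 1-Lipschitz function $f\colon S\to\real$. In this section, $\gamma$ is normalized Lebesgue measure on
\[
G\coloneqq\bigcup_{m\ge0}\,[2^{-6m-1},2^{-6m}].
\]
Its density is at most $2$ because $|G|\ge1/2$. The gaps in $G$ will allow a single wedge to act at many scales without interference.

\begin{definition}
Let $\emptyset\ne B\subseteq S$. A labeled cover $(\rho,v)$ is a {\em Whitney cover for $B$} if
\[
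2^{-9}d_B\le\rho\le2^{-6}d_B\qquad\text{and}\qquad|v-f|\le d_B.
\]
\end{definition}

If two balls with centers $a,b$ and radii at most $2^{-6}d_B(a)$ and $2^{-6}d_B(b)$ intersect, then $d(a,b)\le2^{-6}(2d_B(a)+d(a,b))$, so that
\begin{equation}\label{E:near}
d(a,b)\le\tfrac{2}{63}\,d_B(a).
\end{equation}

\begin{proposition}\label{P:whitney}
If $\cC$ and $\cC'$ are Whitney covers for the same set $B$, then
\[
\Big|\int(F^{\cC'}-F^{\cC})\,d\sigma\Big|\le2^{21}\theta_S.
\]
\end{proposition}

\begin{proof}
For $j\in\mathbb Z$, set
\[
T_j=\{2^j\le d_B<2^{j+1}\},\quad V_j=\{2^{j-1}\le d_B\le2^{j+2}\},\quad r_j=2^{j-10},\quad W_j=2^{j+4}.
\]
All Whitney covers agree on $B$, and the conditions that define them are pointwise. We can thus pass from $\cC$ to $\cC'$ in six steps through Whitney covers, each step altering only the shells $T_j$ with $j$ in one residue class modulo $6$. It suffices to prove the bound $2^{18}\theta_S$ for one such step. From now on, $i$ and $j$ range over this residue class, and $\cC,\cC'$ agree outside $\bigcup_jT_j$.

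Let $\cC_j$ agree with $\cC'$ on $T_j$ and with $\cC$ elsewhere. By \eqref{E:near}, balls centered in different shells of the class are disjoint. Hence $F^{\cC'}-F^{\cC}=\sum_j(F^{\cC_j}-F^{\cC})$, with finitely many non-zero terms.

Lemma \ref{L:local} applies to $\cC$ and $\cC_j$, with data $T_j,V_j,r_j,W_j$. Indeed, (i) follows from \eqref{E:near}. All radii on $V_j$ lie in $[r_j,64r_j]$, which gives (ii). The labels in (iii) differ by at most $d_B(a)+d(a,b)+d_B(b)\le2^{j+3}+2^{j-3}\le W_j$. Let $u_{j,t},u'_{j,t}$ be the resulting wedges. Since $4W_j/r_j=2^{16}$ and $r_jG=\bigcup_{i\le j}[r_i/2,r_i]$, a change of variables in \eqref{E:identity} yields
\begin{equation}\label{E:sum}
F^{\cC'}-F^{\cC}=\frac{2^{16}}{|G|}\int_0^1\sum_i\int_{r_i/2}^{r_i}\ \sum_{j\ge i}\big(\one[u_{j,t}\le s]-\one[u'_{j,t}\le s]\big)\,ds\,dt.
\end{equation}

We now merge the scales. Define wedges anchored in $S$ by
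\[
U_t\coloneqq\min\{2^{-8}d_B,\ \min_ju_{j,t}\},\qquad U'_t\coloneqq\min\{2^{-8}d_B,\ \min_ju'_{j,t}\}.
\]
Let $s\in[r_i/2,r_i]$. The set $Z_s=\{2^{-8}d_B\le s\}$ contains $\{d_B\le2^{i-3}\}$ and is contained in $\{d_B\le2^{i-2}\}$. The weights of $u_{j,t}$ are at least $1/64$, so each point of $\{u_{j,t}\le s\}$ is within distance $64s\le2^{i-4}$ of $V_j$. There are two cases.
\begin{itemize}
\item If $j<i$, then $j\le i-6$ and $d_B\le2^{j+2}+2^{i-4}\le2^{i-3}$ on $\{u_{j,t}\le s\}$. This set is contained in $Z_s$.
\item If $j\ge i$, then $2^{j-2}<d_B<2^{j+3}$ on $\{u_{j,t}\le s\}$. These sets are disjoint from each other and from $Z_s$.
\end{itemize}
Therefore $\one[U_t\le s]=\one_{Z_s}+\sum_{j\ge i}\one[u_{j,t}\le s]$, and likewise for $U'_t$. The innermost sum in \eqref{E:sum} thus equals $\one[U_t\le s]-\one[U'_t\le s]$. Integrating against $\sigma$ and using \eqref{E:line}, we obtain the bound $2^{17}\cdot2\theta_S$, as required.
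\end{proof}

\begin{lemma}\label{L:halving}
Every finite metric space $A$ with $|A|\ge2$ has a non-empty subset $B$ such that $|B|\le|A|/2$ and $d(b,b')\ge d_B(b)$ for all distinct $b,b'\in A$.
\end{lemma}

\begin{proof}
In a minimum spanning tree of $A$, each vertex is adjacent to one of its nearest neighbors. Otherwise, adding the edge to a nearest neighbor and deleting the other edge of the resulting cycle at that vertex would shorten the tree. Color the tree properly with two colors, and let $B$ be a smallest color class. If $b\notin B$, then a nearest neighbor of $b$ belongs to $B$. If $b\in B$, then $d_B(b)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:recovery}]
(i) For $\emptyset\ne A\subseteq S$, choose a nearest-point map $\pi_A\colon S\to A$. Let $F_A$ be the mean envelope of $(2^{-6}d_A,f\circ\pi_A)$, which is a Whitney cover for $A$. Then $F_S=f$, and $F_A$ is constant if $|A|=1$. At most $\log_2|S|$ applications of Lemma \ref{L:halving} reduce $S$ to a point. By Kantorovich--Rubinstein duality, it is therefore enough to show that
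\begin{equation}\label{E:step}
\Big|\int(F_A-F_B)\,d\sigma\Big|\le2^{21}\theta_S
\end{equation}
whenever $B\subseteq A$ are as in that lemma.

Let $\tilde\rho=2^{-6}\max\{d_A,d_B/8\}$. Since $d_A\le d_B$, the pair $(\tilde\rho,f\circ\pi_A)$ is a Whitney cover for $B$. We claim that it has the same envelopes as $(2^{-6}d_A,f\circ\pi_A)$. The radii differ only at points $a$ with $d_A(a)<d_B(a)/8$, so we need only consider a point $x$ in the $\tilde\rho$-ball of such an $a$. Put $b=\pi_A(a)$ and note that $d_B(b)>\frac78d_B(a)$. If the $\tilde\rho$-ball of $a'$ also contains $x$, then \eqref{E:near} gives
\[
d(a',b)\le\big(\tfrac2{63}+\tfrac18\big)d_B(a)<\tfrac12d_B(b).
\]
All other points of $A$ are at distance at least $d_B(b)$ from $b$, so $\pi_A(a')=b$. Both envelopes thus equal $f(b)$ at $x$, which proves the claim. Now \eqref{E:step} follows from Proposition \ref{P:whitney}.

(ii) Write $\theta=\theta_{1,n}(\mu,\nu)$. Take $S\subseteq X$ with $1\le|S|\le n+1$ and put $q=\int d_S\,d\mu$. Since $d_S\in\Lambda_n(X)$, we have $\int d_S\,d\nu\le q+\theta$. Let $\hat\mu,\hat\nu$ be the images of $\mu,\nu$ under a Borel nearest-point map to $S$. Then $w_1(\mu,\hat\mu)+w_1(\nu,\hat\nu)\le2q+\theta$, and so $\theta_{1,n}(\hat\mu,\hat\nu)\le2q+2\theta$. By (i),
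\[
w_1(\mu,\nu)\le2q+\theta+2^{22}\log_2(n+1)\,(q+\theta).
\]
Taking the infimum over $S$ completes the proof.
\end{proof}

\begin{remark}
Only weights in $[2^{-8},1]$ were used. The term $q_n(\mu)$ cannot be omitted: if $\mu$ and $\nu$ are uniform on the two halves of a space of $2M$ points at mutual distance one, then $w_1=1$ and $\theta_{1,n}\le(n+1)/M$.
\end{remark}

\subsection{Sharpness in the Plane}

\begin{theorem}\label{T:plane}
Let $X=\real^k$, $k\ge2$, with the Euclidean metric. For every integer $J\ge1$ and every $0<\lambda\le5^{-J}$, there are probability measures $\mu,\nu$ on a set of $16^J$ points of the square $Q=[0,1]^2\subseteq X$ such that
\[
\theta_{1,\infty}(\mu,\nu)\le C\lambda\qquad\text{and}\qquad w_1(\mu,\nu)\ge\lambda J/38.
\]
Thus, the factor $\log(n+1)$ in Theorem \ref{T:recovery} is of optimal order.
\end{theorem}

We superimpose oscillations at $J$ scales on a Cantor set. Near a point $x$, a wedge $u$ is too small to detect the scales above $u(x)$ and too regular to detect those below it.

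Let $\Sigma$ index sixteen homotheties of ratio $1/5$ that map $Q$ onto subsquares at mutual distance at least $1/15$. A word $w\in\Sigma^j$ determines a composition $\varphi_w$ and a square $Q_w=\varphi_w(Q)$ of {\em level} $j$. Identify the limit set $K$ with $\Sigma^{\mathbb N}$, and let $m$ be the uniform product measure on it. Fix $\chi\colon\Sigma\to\{\pm1\}$ with mean zero. Given signs $\epsilon_j\colon\Sigma^j\to\{\pm1\}$, $j\ge0$, define
\[
\xi_j(w_1,w_2,\ldots)\coloneqq\epsilon_j(w_1,\ldots,w_j)\,\chi(w_{j+1}),\qquad\tau_j\coloneqq5^j\xi_j\,m.
\]
The $\xi_j$ are orthonormal in $L^2(m)$. Since $\tau_j$ gives mass zero to each square of level $j$, every 1-Lipschitz function $h$ satisfies
\begin{equation}\label{E:trivial}
\Big|\int_{Q_w}h\,d\tau_j\Big|\le m(Q_w)\qquad\text{if }|w|\le j.
\end{equation}

\begin{lemma}\label{L:signs}
The signs can be chosen so that the following holds. If $u\in\Lambda_\infty(\real^k)$, $g$ is 1-Lipschitz, and $P$ is a square of level $i\le j$ on which $u\ge5^{-i}$, then
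\[
\Big|\int_Pg\circ u\,d\tau_j\Big|\le Ce^{-c(j-i)}\,m(P).
\]
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the class of functions $g\circ z$ on $Q$, where $g$ and $z$ are 1-Lipschitz and $z-|x|^2/2$ is concave. By Bronshtein's theorem \cite{bronshtein}, the convex functions on $[0,1]^2$ with supremum norm and Lipschitz constant at most $3$ admit an $\eta$-net in the supremum norm of cardinality at most $e^{C/\eta}$, for $0<\eta<1$. The same bound is elementary for the 1-Lipschitz functions on $[-2,2]$ that vanish at $0$. Hence, modulo additive constants, $\mathcal F$ contains an $\eta$-net of cardinality at most $e^{C/\eta}$.

Put $\epsilon_0=\epsilon_1=1$. Suppose that $n$ is a power of $4$ and that $\epsilon_n$ has been chosen. Let $\epsilon_{4n}(ww')=\zeta(w)\epsilon_n(w')$ for $|w|=3n$ and $|w'|=n$, where the $\zeta(w)$ are independent random signs. For $h\in\mathcal F$, \eqref{E:trivial} shows that $\int h\,d\tau_{4n}=\sum_w\zeta(w)c_w$, with deterministic coefficients $|c_w|\le16^{-3n}$. Use a net with $\eta=5^{-5n}$. The total variation of $\tau_{4n}$ is $5^{4n}$, so the sub-Gaussian maximal inequality gives
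\[
\mathbb E\sup_{h\in\mathcal F}\Big|\int h\,d\tau_{4n}\Big|\le5^{-n}+C\big(5^{5n}16^{-3n}\big)^{1/2}.
\]
As $5^5<16^3$, we can choose the signs inductively so that
\begin{equation}\label{E:decay}
\sup_{h\in\mathcal F}\Big|\int h\,d\tau_n\Big|\le Ce^{-cn}\qquad\text{for }n=1,4,16,\ldots
\end{equation}
For any other $j$, let $\epsilon_j$ be $\epsilon_n$ evaluated on the last $n$ letters, where $n$ is the largest power of $4$ below $j$. By construction, for every power of four $n\le j$ and every word $w$ of length $j-n$,
\begin{equation}\label{E:zoom}
\int_{Q_w}h\,d\tau_j=\pm\,m(Q_w)\int5^{|w|}\,h\circ\varphi_w\,d\tau_n.
\end{equation}

If $j=i$, the lemma follows from \eqref{E:trivial}. Otherwise, choose a power of four $n$ with $(j-i)/4<n\le j-i$. Each function $\alpha|x-a|$ that occurs in $u$ is at least $5^{-i}$ on $P$, so its Hessian there is at most $\alpha/|x-a|\le5^i$. Thus $u-5^i|x|^2/2$ is concave on $P$. It follows that $5^{|w|}\,g\circ u\circ\varphi_w\in\mathcal F$ for every square $Q_w\subseteq P$ of level $j-n$. Apply \eqref{E:decay} and \eqref{E:zoom}, and sum over these squares.
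\end{proof}

\begin{proof}[Proof of Theorem \ref{T:plane}]
Let $\tau=\sum_{j<J}\tau_j$. Take a wedge $u$ and a 1-Lipschitz function $g$ with $g(0)=0$. Let $\mathcal P$ be the family of maximal squares $Q_w$ on which $u\ge5^{-|w|}$; these squares are disjoint. If $x\in K$ lies in no member of $\mathcal P$ of level at most $j$, then $u<5^{-j}$ somewhere in the level-$j$ square of $x$, and so $u(x)\le3\cdot5^{-j}$. By Lemma \ref{L:signs},
\[
\Big|\int g\circ u\,d\tau\Big|\le\sum_{P\in\mathcal P}m(P)\sum_{l\ge0}Ce^{-cl}+\int\sum_{j\ge0}5^ju\,\one[5^ju\le3]\,dm\le C.
\]

Next, let $f=\sum_{j<J}5^{-j}\xi_j$, so that $\int f\,d\tau=J$. If $x,y\in K$ first differ in letter $i+1$, then $|x-y|\ge5^{-i}/15$ and $|f(x)-f(y)|\le\frac52\,5^{-i}$. Hence $f$ is 38-Lipschitz on $K$.

Obtain $\hat\tau$ from $\tau$ by moving the mass of each level-$J$ square to one point of $K$ in that square. The integral of $f$ is unchanged. Since $\tau$ has total variation at most $5^J/4$, the integral of any 1-Lipschitz function changes by at most one. Finally, $\lambda\hat\tau$ has mass zero and total variation at most one, so it is a difference $\mu-\nu$ of probability measures on these $16^J$ points. The two estimates follow from \eqref{E:line} and Kantorovich--Rubinstein duality.
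\end{proof}

\section{The Modulus of Stability}\label{S:modulus}

We now determine the order of the function $\omega_p$ defined in \eqref{E:modulus}.

\begin{theorem}[Sharp Stability]\label{T:modulus}
The estimates \eqref{E:table} hold for all $1\le p<\infty$. Moreover, if $X$ has diameter at most one and $1<p\le2$, then
\begin{equation}\label{E:wpp}
w_p^p(\mu,\nu)\le\frac{C}{p-1}\,\theta_{1,\infty}(\mu,\nu).
\end{equation}
\end{theorem}

Finitely supported measures are dense for $w_p$, and $\theta_{1,\infty}\le\theta_{p,\infty}\le w_p$ are pseudo-metrics. For the upper bounds, we may therefore assume that $\mu\ne\nu$ are supported in a finite set $S$ of diameter at most one. The next lemma replaces a pair of Kantorovich potentials by a one-parameter family of anchor sets.

\begin{lemma}\label{L:potential}
Let $1<p\le2$. There are an interval $I$ of length at most $17$ and an increasing family of non-empty sets $A_y\subseteq S$, $y\in I$, such that for all $0<r\le1/4$:
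\begin{enumerate}[label=\rm(\roman*)]
\item $\displaystyle w_p^p(\mu,\nu)\le\frac2r\int_I\int_{r/2}^r|\sigma(d_{A_y}\le s)|\,ds\,dy+\frac{C\,r^{p-1}}{p-1}\,\theta_S$;
\item $\displaystyle\int_I(\mu+\nu)(0<d_{A_y}\le r)\,dy\le16\,r^p+4\,w_1(\mu,\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Kantorovich duality \cite[Theorem 5.10]{villani}, there are $\phi,\psi\colon S\to\real$ with
\[
\phi(x)-\psi(x')\le d(x,x')^p\qquad\text{and}\qquad w_p^p(\mu,\nu)=\int\phi\,d\mu-\int\psi\,d\nu.
\]
In particular, $\phi\le\psi$. We take the pair to be conjugate, so that both functions are 2-Lipschitz. Since $w_p(\mu,\nu)>0$, there are points $b,b'$ with $\phi(b)>\psi(b')$. Define
\[
R(a)\coloneqq\min\big\{\max\{d(a,b),d(a,b')\}\colon\phi(b)>\psi(b')\big\},
\]
and let $b_a,b'_a$ attain the minimum. The function $R$ is 1-Lipschitz, with values in $(0,1]$.

On the open ball of radius $R(a)$ about $a$, we have $\max\phi\le\min\psi$. Let $v(a)$ be the point of the interval $[\max\phi,\min\psi]$ closest to $\phi(b_a)$. Then
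\begin{equation}\label{E:sandwich}
\phi(x)\le v(a)\le\psi(x)\qquad\text{if }d(x,a)<R(a).
\end{equation}
For such $x$, we also have $\psi(x)\ge\phi(b_a)-(2R(a))^p$ and $\phi(x)\le\psi(b'_a)+(2R(a))^p<\phi(b_a)+(2R(a))^p$. Hence,
\begin{equation}\label{E:label}
|v(a)-\phi(b_a)|\le(2R(a))^p.
\end{equation}
Suppose that $R(a)$, $R(a')$ and $d(a,a')$ are at most $h$. Then $\phi(b_a)\le\psi(b'_{a'})+(3h)^p<\phi(b_{a'})+(3h)^p$, and symmetrically. Together with \eqref{E:label}, this gives
\begin{equation}\label{E:osc}
|v(a)-v(a')|\le(2\cdot2^p+3^p)\,h^p\le17\,h^p.
\end{equation}
In particular, $I=[\min v,\max v]$ has length at most $17$. Put $A_y=\{v\le y\}$ and
\begin{equation}\label{E:cake}
M_s(x)\coloneqq\min\{v(a)\colon d(x,a)\le s\}=\min v+\int_I\one[d_{A_y}(x)>s]\,dy.
\end{equation}

To prove (i), let $\gamma$ be uniform on $[1/2,1]$, and let $F_j$ be the mean envelope of $(\rho_j,v)$, where
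\[
\rho_j\coloneqq\min\big\{r,\ \max\{R/4,\,2^{-j}r\}\big\},\qquad j\ge0.
\]
Then $F_0=\frac2r\int_{r/2}^rM_s\,ds$, so $\int F_0\,d\sigma$ is at most the first term on the right of (i). For large $j$, we have $\rho_j<R$. Then \eqref{E:sandwich} gives $\phi\le F_j\le\psi$, and so $w_p^p(\mu,\nu)\le\int F_j\,d\sigma$.

It remains to compare $F_j$ with $F_{j+1}$. Put $h=2^{-j}r$. The radii $\rho_{j+1}\le\rho_j$ agree outside $T=\{R<4h\}$, and $\rho_j=h$ on $T$. Since $\rho_j$ is $\frac14$-Lipschitz, a ball that meets a ball centered in $T$ has its center within $8h/3$ of $T$, and hence in $V=\{R\le8h\}$. On $V$, both radii lie in $[h/2,2h]$. By \eqref{E:osc}, Lemma \ref{L:local} applies with lower radius $h/2$ and $W=17(8h)^p$. It gives
\[
\Big|\int(F_{j+1}-F_j)\,d\sigma\Big|\le C\,(2^{-j}r)^{p-1}\,\theta_S.
\]
Summing over $j\ge0$ proves (i).

The left side of (ii) equals $\int(v-M_r)\,d(\mu+\nu)$. Suppose that $d(x,a)\le r$. If $d(x,a)<R(a)$, then $v(a)\ge\phi(x)$. Otherwise, $R(a)\le r$, and \eqref{E:label} gives $v(a)\ge\psi(b'_a)-(2r)^p\ge\phi(x)-2(2r)^p$. As $v\le\psi$, we conclude that $v-M_r\le\psi-\phi+8r^p$. Finally,
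\[
\int(\psi-\phi)\,d(\mu+\nu)=\int(\phi+\psi)\,d\sigma-2w_p^p(\mu,\nu)\le4\,w_1(\mu,\nu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:modulus}]
Inequality \eqref{E:wpp} follows from Lemma \ref{L:potential}(i) with $r=1/4$ and \eqref{E:line}. It gives the upper bound in \eqref{E:table} for $1<p<2$. In the remaining upper bounds, we assume that $\theta_{p,\infty}(\mu,\nu)\le t$, with $t$ small.

\smallskip\noindent{\em Upper bound for $p=1$.} Apply \eqref{E:wpp} with the exponent $p'=1+1/\log(1/t)$. Since $t^{1/p'}\le et$, we obtain $w_1\le w_{p'}\le Ct\log(1/t)$.

\smallskip\noindent{\em Upper bound for $p=2$.} For each $y\in I$, couple the pushforwards of $\mu$ and $\nu$ under $d_{A_y}$ by random variables $Y_y,Y'_y$ with $\mathbb E|Y_y-Y'_y|^2\le t^2$. There are only finitely many sets $A_y$, so measurability in $y$ is not an issue. For a power of two $r\in[t^{1/4},t^{1/8}]$, let $\ell_{y,r}$ be the length of the part of $[r/2,r]$ that lies between $Y_y$ and $Y'_y$. Then
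\[
\int_{r/2}^r|\sigma(d_{A_y}\le s)|\,ds\le\mathbb E\,\ell_{y,r}\qquad\text{and}\qquad\sum_r\ell_{y,r}^2\le|Y_y-Y'_y|^2.
\]
There are at least $c\log(1/t)$ values of $r$, so one of them satisfies
\[
\int_I\mathbb E\,\ell_{y,r}^2\,dy\le Ct^2/\log(1/t).
\]
If $\ell_{y,r}>0$, then one of $Y_y,Y'_y$ lies in $(0,r]$, or else $|Y_y-Y'_y|>r$. By \eqref{E:wpp}, $w_1\le w_2\le C\sqrt t\le Cr^2$. Lemma \ref{L:potential}(ii) and Markov's inequality therefore give
\[
\int_I\mathbb P(\ell_{y,r}>0)\,dy\le Cr^2+17t^2/r^2\le Cr^2.
\]
By Lemma \ref{L:potential}(i) and the Cauchy--Schwarz inequality,
\[
w_2^2\le\frac2r\cdot Cr\cdot\frac{t}{\sqrt{\log(1/t)}}+Crt\le\frac{Ct}{\sqrt{\log(1/t)}}.
\]

\smallskip\noindent{\em Upper bound for $p>2$.} By Strassen's theorem \cite{strassen}, the least probability that a coupling of $\mu$ and $\nu$ can give to $\{d>r\}$ equals $\max_{A\subseteq S}\,(\mu(A)-\nu(d_A\le r))$. For $A\ne\emptyset$, every coupling of the pushforwards under $d_A$ moves mass at least $\mu(A)-\nu(d_A\le r)$ by more than $r$. The maximum is thus at most $(t/r)^p$, and $w_p^p\le r^p+(t/r)^p$. Take $r=\sqrt t$.

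\smallskip\noindent{\em Lower bound for $p=1$.} Use Theorem \ref{T:plane} with $\lambda=t/C$ and $J=\lfloor\log_5(1/\lambda)\rfloor$, and rescale $Q$ to have diameter one.

\smallskip\noindent{\em Lower bound for $p>1$.} Let $X=[0,1]$ with $d(x,x')=|x-x'|^{1/p}$. Let $\mu$ be uniform on $\{0,\frac1n,\ldots,\frac{n-1}n\}$ and $\nu$ uniform on $\{\frac1n,\ldots,1\}$. The cost $d^p$ is the usual distance, so $w_p^p(\mu,\nu)=1/n$.

For any wedge $u$, the function $u^p$ maps $X$ into $[0,1]$ and is 1-Lipschitz for the usual distance. Suppose that $u(0)\le u(1)$; the other case is symmetric. Let $u(0)^p=z_0<\cdots<z_k=u(1)^p$ be the distinct values $u(i/n)^p$ that lie in $[u(0)^p,u(1)^p]$. Consecutive ones differ by at most $1/n$. Moving mass $1/n$ from $z_l^{1/p}$ to $z_{l+1}^{1/p}$, for each $l<k$, transports $u_\sharp\mu$ to $u_\sharp\nu$. Group the indices $l$ according to the interval $[\frac in,\frac{i+1}n)$ that contains $z_l$. By superadditivity of the $p$-th power,
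\[
w_p^p(u_\sharp\mu,u_\sharp\nu)\le\frac1n\sum_{i=0}^{n-1}\Big(\big(\tfrac{i+2}n\big)^{1/p}-\big(\tfrac in\big)^{1/p}\Big)^p\le\frac{C_p}{n^2}\sum_{i=1}^ni^{1-p},
\]
where $C_p$ depends only on $p$. Up to such constants, $\theta_{p,\infty}(\mu,\nu)$ is therefore at most $n^{-1}$ if $p<2$, at most $n^{-1}\sqrt{\log n}$ if $p=2$, and at most $n^{-2/p}$ if $p>2$. Choose $n$ to be a sufficiently large constant times $t^{-1}$, $t^{-1}\sqrt{\log(1/t)}$ and $t^{-p/2}$, respectively. Then $\theta_{p,\infty}(\mu,\nu)\le t$, and $w_p(\mu,\nu)=n^{-1/p}$ has the order stated in \eqref{E:table}.
\end{proof}

\section{The Role of the Weights}\label{S:weights}

Lemma \ref{L:local} uses weights to enlarge some balls while the roof stays fixed. We show here that no argument can avoid them. A wedge with all weights equal to one is a function $d_A$, with $A$ finite and non-empty. Let
\[
\vartheta(\mu,\nu)\coloneqq\sup_Aw_1\big((d_A)_\sharp\mu,(d_A)_\sharp\nu\big),
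\]
and define $\bar\omega(t)$ as $\omega_1(t)$ in \eqref{E:modulus}, with $\vartheta$ in place of $\theta_{1,\infty}$.

\begin{theorem}\label{T:weights}
As $t\to0$,
\[
\bar\omega(t)=t\,2^{(1+o(1))\sqrt{2\log_2(1/t)}}.
\]
Moreover, there are $N$-point spaces carrying measures $\mu\ne\nu$ with $w_1(\mu,\nu)\ge2^{(1-o(1))\sqrt{2\log_2N}}\,\vartheta(\mu,\nu)$.
\end{theorem}

The lower bounds come from the following recursive construction.

\begin{lemma}\label{L:recursive}
For each $i\ge0$, there are a finite metric space $X_i$ of diameter at most one, a signed measure $\sigma_i$ on $X_i$ whose atoms have absolute value at most one, and a 2-Lipschitz function $f_i\colon X_i\to[0,1]$ such that:
\begin{enumerate}[label=\rm(\roman*)]
\item $(f_i)_\sharp\sigma_i=\delta_1-\delta_0$;
\item $e_i\coloneqq\sup_{A,g}\big|\int g\circ d_A\,d\sigma_i\big|\le4(i+1)2^{-i}$, where $\emptyset\ne A\subseteq X_i$ and $g$ is 1-Lipschitz;
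\item $\log_2|X_i|=i^2/2+O(i\log i)$ as $i\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We arrange that $f_i$ is $L_i$-Lipschitz, where $L_0=1$ and $L_i=1+i^{-2}$. Start with $X_0=\{0,1\}\subseteq\real$, $\sigma_0=\delta_1-\delta_0$ and $f_0(x)=x$.

For $i\ge1$, put $\eta=2^{-i}$ and $M=i^22^{i+1}$. The space $X_i$ is a disjoint union of {\em pieces}: two singletons $\{x_0\},\{x_1\}$, and $M$ copies of $X_{i-1}$, indexed by $0\le k<M$ and scaled by $L_{i-1}/M$. Each piece has diameter at most $\eta$. Define two functions $z$ and $f_i$ that both equal $0$ at $x_0$ and $1$ at $x_1$, and that are given on the $k$-th copy by
\[
z=\frac{k+f_{i-1}}M,\qquad f_i=\frac{k+1-f_{i-1}}M.
\]
Both are 1-Lipschitz on each piece. For points in different pieces, set $d(x,x')=\max\{\eta,|z(x)-z(x')|\}$. This defines a metric, namely the maximum of $|z(x)-z(x')|$ and the metric that puts distinct pieces at distance $\eta$. Since $|f_i-z|\le1/M$, the Lipschitz constant of $f_i$ is at most $1+2/(M\eta)=L_i$.

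Let $\sigma^{(k)}$ be $\sigma_{i-1}$ placed on the $k$-th copy, and define
\[
\sigma_i\coloneqq\frac12\Big(\delta_{x_1}-\delta_{x_0}-\sum_{k<M}\sigma^{(k)}\Big).
\]
By telescoping, $\sum_k\sigma^{(k)}$ has pushforward $\delta_1-\delta_0$ under $z$ and $\delta_0-\delta_1$ under $f_i$. This proves (i), and also shows that $z_\sharp\sigma_i=0$.

Given $A$ and $g$, let $h(x)=g\big(\max\{\eta,\operatorname{dist}(z(x),z(A))\}\big)$. This is a function of $z$, so $\int h\,d\sigma_i=0$. On a piece that misses $A$, we have $g\circ d_A=h$. On a piece that meets $A$, we have $h=g(\eta)$, and $d_A$ is the distance to the part of $A$ in that piece. A copy thus contributes at most $\frac12L_{i-1}e_{i-1}/M$ to $|\int(g\circ d_A-h)\,d\sigma_i|$, and a singleton at most $\eta/2$. Hence,
\[
2^ie_i\le L_{i-1}\,2^{i-1}e_{i-1}+1.
\]
As $e_0=1$ and $\prod_iL_i=(\sinh\pi)/\pi<4$, this proves (ii). Statement (iii) follows from $|X_i|=M|X_{i-1}|+2$.
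\end{proof}

\begin{proof}[Proof of Theorem \ref{T:weights}]
If $0<\lambda\le1/|X_J|$, then $\lambda\sigma_J$ is a difference $\mu-\nu$ of probability measures, and Lemma \ref{L:recursive} gives $w_1(\mu,\nu)\ge\lambda/2$ and $\vartheta(\mu,\nu)\le4(J+1)2^{-J}\lambda$. Taking $N=|X_J|$ proves the last assertion. Given $t$, choose the largest $J$ for which $\lambda=t\,2^J/(4J+4)$ is at most $1/|X_J|$. Then $J=(1+o(1))\sqrt{2\log_2(1/t)}$, which gives the lower bound on $\bar\omega(t)$.

For the upper bound, we may again assume that $X$ is finite. Let $h\colon X\to[0,b]$ be $L$-Lipschitz and let $s>0$. Define $M_r(x)=\min\{h(a)\colon d(x,a)\le r\}$ and
\[
H\coloneqq\frac1s\int_0^sM_r\,dr=\frac1s\int_0^b\min\{s,d_{\{h\le y\}}\}\,dy,
\]
with $d_\emptyset=+\infty$. By \eqref{E:line}, $|\int H\,d\sigma|\le(b/s)\,\vartheta(\mu,\nu)$. The remainder $h'=h-H$ has values in $[0,Ls]$.

We claim that $h'$ is $2L$-Lipschitz. It is enough to consider points with $\Delta=d(x,x')\le s$. Use $M_r(x')\le h(x')$ for $r\le\Delta$, $M_{r+\Delta}(x')\le M_r(x)$ for $r\le s-\Delta$, and $M_r(x)\ge h(x)-Ls$ for $s-\Delta\le r\le s$. These inequalities give
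\[
H(x')-H(x)\le\frac\Delta s\big(h(x')-h(x)+Ls\big).
\]
Therefore $h'(x)-h'(x')\le(1-\Delta/s)(h(x)-h(x'))+L\Delta\le2L\Delta$, as claimed.

Fix $J\ge1$, and start from a 1-Lipschitz function $h_0\colon X\to[0,1]$ with $\int h_0\,d\sigma=w_1(\mu,\nu)$, and from $b_0=1$. Apply the step above $J$ times, taking $s=2^{-J}b_i$ at step $i$. The $i$-th remainder is $2^i$-Lipschitz with values in $[0,b_i]$, where $b_{i+1}=2^{i-J}b_i$. Since $b_J\le2^{-J^2/2}$, we obtain
\[
w_1(\mu,\nu)\le J\,2^J\,\vartheta(\mu,\nu)+2^{-J^2/2}.
\]
The choice $J=\lceil\sqrt{2\log_2(1/t)}\rceil$ completes the proof.
\end{proof}

\section{Summary and Discussion}\label{S:discussion}

We have shown that the observable Wasserstein hierarchy recovers $w_1$ up to a logarithmic factor on every metric space, measured either by the size of a support or, on bounded spaces, by the scale of the discrepancy. The logarithm is unavoidable in the plane, and it cannot be achieved without weights. For each finite $p>1$, we found the exact order of stability of $\theta_{p,\infty}$ on bounded spaces. None of these estimates involves the dimension of the space.

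Several questions remain open:
\begin{itemize}
\item On which spaces is $\theta_{1,\infty}$ bi-Lipschitz equivalent to $w_1$? The two are equal on the line, by using one distant anchor, whereas Theorem \ref{T:plane} rules out equivalence in every higher-dimensional Euclidean space.
\item The factor $\log(n+1)$ in front of $\theta_{1,n}$ in \eqref{E:main} is optimal. We do not know whether it is also needed in front of $q_n(\mu)$, and we have not tried to optimize the absolute constant.
\item For unweighted wedges on $N$ points, Theorem \ref{T:weights} gives only a lower bound on the loss. Is there a matching upper bound in terms of $N$?
\item The anchors and weights in our proofs are built from a Kantorovich potential. It would be useful to find wedges with comparable guarantees without first solving the transport problem.
\end{itemize}

\end{document}
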